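\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\prob{\mathbb P}
\def\pe{\prob_{\rm err}}
\def\eps{\varepsilon}
\def\cC{\mathcal C}\def\cI{\mathcal I}\def\cJ{\mathcal J}\def\cK{\mathcal K}
\def\cM{\mathcal M}\def\cP{\mathcal P}\def\cQ{\mathcal Q}
\def\cX{\mathcal X}\def\cY{\mathcal Y}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Bin}{Bin}

\title{The speed of information aggregation\\ on trees and hyperbolic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

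\begin{abstract}
We study decentralized binary hypothesis testing when every node of a network
broadcasts one of $m$ symbols in every round. After $t$ rounds, the decision of
the root can depend on all the observations in the ball $B_t$ of radius $t$.
We prove that its error probability is nevertheless at least
$\exp\{-|B_t|^\rho\}$ for large $t$, with $\rho<1$, on every Gromov hyperbolic
network of bounded degree and exponential growth. This class includes regular
trees and hyperbolic tessellations. The decision rules are arbitrary and may use
unlimited memory.

In fact, an error exponentially small in $|B_r|$ requires $(1+\Omega(1))r$
rounds. Information therefore aggregates at a speed strictly smaller than the
speed at which it spreads. We show that the speed of aggregation is at least
$1-1/m$ on every network and equals $1$ under subexponential growth. On regular
trees, the deficit $1/m$ is optimal up to a factor $O(\log^2m)$.
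\end{abstract}

\section{Introduction}

Let $G$ be a network with a root $o$, and let the nodes in a set $U$ hold
conditionally independent noisy observations of a hidden bit $s$. In each round,
nodes broadcast symbols from an alphabet of size $m$ to their neighbors. After
$t$ rounds the root guesses $s$. Messages advance by one edge per round, so only
the observations in the ball $B_t$ around $o$ can matter. Kanoria and Montanari
\cite{KM} call these observations the \emph{information horizon}. Our subject is
the following question:
\begin{quote}
\emph{How much of its information horizon can the root put to use?}
\end{quote}

A root that sees $n$ observations directly errs with probability
$\exp\{-\Theta(n)\}$. Exponential decay survives quantization on trees of bounded
height \cite{TTW1}, and is lost on a line whose nodes each send one bit
\cite{TTW2}. Kanoria and Montanari asked on which networks it can be achieved.
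They studied the regular $k$-ary tree with observations at depth $t$, under the
\emph{one-shot} schedule in which each node speaks once, just after its children.
They proved an error bound $\exp\{-O(n^\rho)\}$ with $\rho<1$ in two cases: binary
messages, and larger alphabets with a single irreducible rule used at all internal
nodes. They left open node-dependent rules, observations at internal nodes, the
behavior for large $m$, and networks with loops. Zhang et al.\ \cite{Z} later
sharpened the analysis of binary rules and studied a particular scheme with
larger alphabets.

In social learning and in distributed computing, nodes speak in every round and
remember what they have heard. Repeated majority voting on a tree can then drive
the error down doubly exponentially in $t$ \cite{KT}. The arguments of \cite{KM}
give no limit for such protocols, since the number of symbols crossing an edge
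grows with $t$. Loops cause a second difficulty. The messages received by a node
are no longer conditionally independent, and a sector of a tessellation talks to
its neighbors along the whole length of its sides. We are not aware of a
published subexponential bound that covers either situation.

We treat both. Define the \emph{speed of aggregation} $v_m(G)$ as the supremum of
the $v\le1$ for which $t$ rounds suffice to turn the observations in $B_{vt}$ into
an error $\exp\{-\Omega(|B_{vt}|)\}$. Our results are the following.
\begin{enumerate}
\item On a Gromov hyperbolic network of bounded degree and exponential growth,
every $t$-round protocol has error at least $\exp\{-|B_t|^\rho\}$ for large $t$,
with $\rho<1$. Moreover $v_m(G)<1$ for every $m$
(Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item On every network $v_m(G)\ge1-1/m$, and $v_m(G)=1$ if the growth is
subexponential. Below these speeds the centralized error exponent is attained
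(Theorem~\ref{thm:scheme}).
\item On the $k$-ary tree, for an absolute constant $c>0$ (Theorem~\ref{thm:tree}),
\[
\frac{c}{m\,\log m\,(1+\log_km)}\;\le\;1-v_m\;\le\;\frac1m\,.
\]
\end{enumerate}
For the regular tessellations of the plane the answer thus depends on curvature.
On the three Euclidean ones, the root attains the centralized exponent of its
whole horizon. On all the hyperbolic ones, it loses a power of $|B_t|$. Applied to
one-shot protocols, Theorem~\ref{thm:main} extends the subexponential bound of
\cite{KM} to all alphabets, node-dependent rules, internal observations and
hyperbolic networks with loops.

The lower bounds are combinatorial. We split a protocol into successive waves that
travel to the root, and construct two inputs, one almost all $0$ and one almost
all $1$, which no wave separates. Every few levels, a pigeonhole argument lowers
the cost of making the inputs agree in a given wave. The saving is charged back in
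the next wave, at a discount. As a result the total cost per observation shrinks
geometrically with the depth and grows only geometrically with the number of
waves.

Several ingredients have precedents. Labeling a set of inputs by its extreme
Hamming weights comes from lower bounds for deterministic approximate counting in
a single stream \cite{A,W}. Our potential extends the product of the two error
exponents used in \cite{KM}, which resembles the length--width product of Moore
and Shannon \cite{MS}. Running part of a network against a prescribed incoming
history is the device of the dynamic cavity method, see \cite{KT}. Our regions are
a variant of padded partitions \cite{GKL}. Finally, $v_m$ is analogous to the
information velocity of a line of noisy channels, and our scheme obeys the same
recursion as the linear scheme of Domanovitz et al.\ \cite{D}. Our links are
noiseless, however, and the slowdown comes only from merging information.

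Three problems remain open. The first is the exact value of $v_m$ on a regular
tree, and in particular whether it tends to $1-1/m$ as $k\to\infty$. The second is
to decide which vertex-transitive networks of exponential growth have $v_m<1$. The
third is whether, for one-shot protocols, hyperbolicity can be replaced by the
weaker condition that each observation reaches boundedly many nodes of each level.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:hyp} proves the lower
bound on hyperbolic networks, and Section~\ref{sec:speed} studies the dependence
of the speed on the alphabet.

\section{Model Definition}\label{sec:model}

The network $G$ is a connected, locally finite graph with graph distance $d$. The
\emph{level} of a node $u$ is $|u|=d(o,u)$. We write $S_r=\{u:|u|=r\}$ and
$B_r=\{u:|u|\le r\}$. The \emph{children} of $u$ are its neighbors at level
$|u|+1$. A path is \emph{ascending} if the level drops by one at each step. If an
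ascending path, possibly of length zero, leads from $u$ to $v$, then $v$ is an
\emph{ancestor} of $u$ and $u$ is a \emph{descendant} of $v$. We say that $G$ has
\emph{growth rate} $\gamma$ if $r^{-1}\log|B_r|\to\gamma$.

\begin{definition}\label{def:hyp}
Let $\delta\ge0$ be an integer. The network is \emph{$\delta$-hyperbolic} if, for
all nodes $u,u'$ and all integers $0\le r\le(|u|+|u'|-d(u,u'))/2$, every ancestor
of $u$ in $S_r$ is within distance $\delta$ of every ancestor of $u'$ in $S_r$.
\end{definition}

This is the thin triangle condition, imposed only at the corner $o$. Every Gromov
hyperbolic graph satisfies it for some $\delta$ \cite[Ch.~III.H]{BH}, and trees
satisfy it with $\delta=0$. The graphs of regular hyperbolic tessellations and the
Cayley graphs of non-elementary hyperbolic groups are examples with bounded degree
and positive growth rate.

The state $s\in\{0,1\}$ has prior $(\pi_0,\pi_1)$ with $\pi_0,\pi_1>0$. Each node
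$i$ of a set $U\subseteq B_t$ holds a signal $x_i$ in a finite set $\cX$, and
$n=|U|$. Given $s$, the signals are independent with law $p_s$. We assume
$p_0\ne p_1$ and $q=\min_{s,x}p_s(x)>0$.

A \emph{$t$-round protocol} uses an alphabet $\cM\supseteq\{0,1\}$ of size $m$. In
round $\tau=1,\dots,t$, each node $u$ broadcasts a symbol $\sigma_u(\tau)\in\cM$.
This symbol is an arbitrary function, depending on $u$ and $\tau$, of the signal
of $u$, all earlier symbols of its neighbors, and a shared random seed independent
of the state and the signals. The decision of the root is one further symbol
$\sigma_o(t+1)\in\{0,1\}$, and $\pe=\prob(\sigma_o(t+1)\ne s)$. If the degrees are
at most $\Delta$, sending different symbols to different neighbors is covered by
replacing $m$ with $m^\Delta$. A protocol is \emph{one-shot} if each node $u$
sends a fixed symbol in all rounds other than $t+1-|u|$.

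The speed $v_m(G)$ is the supremum of the $v\in(0,1]$ such that, with $U=B_{vt}$,
there are $t$-round protocols with $\pe=\exp\{-\Omega(n)\}$ as $t\to\infty$.

\section{Hyperbolic networks}\label{sec:hyp}

\begin{theorem}\label{thm:main}
Fix $\delta\ge0$, $\Delta\ge2$, $m\ge2$ and $\alpha>0$. There are $\beta\in(0,1)$
and $C<\infty$, depending only on these parameters, with the following property.
Let $G$ be $\delta$-hyperbolic with degrees at most $\Delta$, let $t\ge1$, and let
$U\subseteq B_t$ have $n\ge e^{\alpha t}$ elements. Then every $t$-round protocol
satisfies
\begin{equation}\label{eq:main}
\pe\ge\min(\pi_0,\pi_1)\,\big(q^2/n\big)^{D},
\end{equation}
where $D=Cn^{1-\beta}+|U\cap B_{(1-\beta)t}|$. For one-shot protocols, the same
holds with $D=Cn^{1-\beta}$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $G$ be $\delta$-hyperbolic, with bounded degrees and growth rate $\gamma>0$.
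For every $m$ there is $\beta>0$ such that, if $t$ is large and $U=B_r$ with
$(1-\beta/2)t\le r\le t$, every $t$-round protocol has
\[
\pe\ge\exp\{-n^{1-\beta/3}\}.
\]
In particular $v_m(G)\le1-\beta/2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\alpha=\gamma/4$. Since
$(1-\beta)t\le(1-\beta/2)r$, we have $D\le n^{1-\beta/2+o(1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We first reindex time so that it runs along with the messages approaching the root.

\begin{definition}
An \emph{$L$-wave system} on $B_t$ has an input $y\in\{0,1\}^{U'}$, where
$U'\subseteq B_t$, and symbols $\sigma_u^1,\dots,\sigma_u^L\in\cM$ at each
$u\in B_t$. The symbol $\sigma_u^j$ is a function of $y_u$ (if $u\in U'$), the
symbols of the neighbors of $u$ in waves $1,\dots,j-1$, and the symbols of the
children of $u$ in wave $j$. Only nodes of $B_t$ take part. The output is
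$\sigma_o^L$.
\end{definition}

The theorem rests on the following deterministic statement.

\begin{lemma}\label{lem:key}
Given $\delta,\Delta,m,\alpha$, there are $\eps\in(0,1)$ and $z\ge2$ with the
following property. Consider an $L$-wave system on $B_t$ in a $\delta$-hyperbolic
network with degrees at most $\Delta$, and let $n\ge\max(|U'|,e^{\alpha t})$. Then
there are inputs $y,y'$ with the same output such that
\[
\#\{i:y_i=1\}+\#\{i:y'_i=0\}\le2z^Ln^{1-\eps/4}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to prove \eqref{eq:main} for each value of the seed, so assume that
the protocol is deterministic. Set
\[
\beta=\frac\eps8\min\Big(1,\frac{\alpha}{\log z}\Big),\qquad
L=\lceil\beta t\rceil,\qquad U'=U\setminus B_{t-L}.
\]
Take any $x^0,x^1\in\cX^U$. For $y\in\{0,1\}^{U'}$, let $x(y)$ have entries
$x_i^{y_i}$ on $U'$ and $x_i^0$ elsewhere. Run the protocol on $x(y)$ and put
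\[
\sigma_u^j=\sigma_u(t+1-|u|-L+j),\qquad j\le L,
\]
treating symbols of nonpositive rounds as constants. A symbol of round $\tau$
depends only on signals within distance $\tau-1$. Hence the symbols with $j\le0$
depend only on signals in $B_{t-L}$, and are constant in $y$. The symbols
$\sigma_u^j$ with $u\notin B_t$ are constant too. Further, $\sigma_u^j$ can use
the symbol $\sigma_v^{j'}$ of a neighbor only if $j'\le j-1+|v|-|u|$. We therefore
have an $L$-wave system whose output is the decision.

Since $z^L\le zn^{\eps/8}$, Lemma~\ref{lem:key} gives two signal vectors with the
same decision, within Hamming distance $D$ of $x^0$ and $x^1$ respectively, where
$C=2z$. For a one-shot protocol we take $L=1$ and $U'=U$ instead, because the
symbols with $j\le0$ are constant by definition.

It follows that for some $b\in\{0,1\}$, \emph{every} vector in $\cX^U$ is within
distance $D$ of a vector with decision $b$. Otherwise we could take $x^0$ farther
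than $D$ from all vectors with decision $1$, and $x^1$ farther than $D$ from all
vectors with decision $0$, contradicting the previous paragraph. A Hamming ball of
radius $D$ has at most $(n|\cX|)^D\le(n/q)^D$ points. Changing one signal changes
the probability of a vector by a factor of at most $1/q$. Therefore
\[
1\le(n/q)^Dq^{-D}\,\prob\big(\sigma_o(t+1)=b\,\big|\,s=1-b\big),
\]
which gives \eqref{eq:main}.
\end{proof}

\subsection{Regions and their budgets}

For a nonempty set $\cC$ of binary strings, define its \emph{corner}
$\kappa(\cC)=(a,b)$, where $a$ is the least number of ones and $b$ is the least
number of zeros in a string of $\cC$. Then
\[
\kappa(\cC\times\cC')=\kappa(\cC)+\kappa(\cC'),\qquad
\kappa(\cC\cup\cC')=\kappa(\cC)\wedge\kappa(\cC'),
\]
where $\wedge$ is the coordinatewise minimum. Lemma~\ref{lem:key} asks for a set
of inputs with constant output and a small corner.

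For a finite nonempty set $\cI\subset[0,\infty)^2$, let
\[
\Phi(\cI)=\sup_{\lambda>0}\ \min_{(a,b)\in\cI}\ (\lambda a+b/\lambda).
\]
Enlarging $\cI$ does not increase $\Phi$, and $\Phi(\{(0,b),(a,0)\})=\sqrt{ab}$.
For any such set $\cY$ and any family of such sets $(\cJ_Y)_{Y\in\cY}$,
\begin{equation}\label{eq:sub}
\Phi\Big(\bigcup_{Y\in\cY}(Y+\cJ_Y)\Big)\le\Phi(\cY)+\max_Y\Phi(\cJ_Y).
\end{equation}
Indeed, given $\lambda$, choose the best $Y$ and then the best point of $\cJ_Y$.
In particular $\Phi$ is subadditive under Minkowski sums.

Write $\gap((a,b),(a',b'))=\sqrt{|a-a'|\,|b-b'|}$. Suppose that the tuples in a
product $\prod_{i\in I}\cI_i$ are colored. We denote by $\cJ(g)$ the set of all
points $P\wedge Q$, where $P$ and $Q$ are the sums of two tuples of the same color
and $\gap(P,Q)\le g$. The two tuples may coincide.

\begin{lemma}\label{lem:pigeon}
Let $\Phi(\cI_i)\le E_i$ for $i\in I$, and put $R=\sum_iE_i$ and $\mu=\max_iE_i$.
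For every coloring with at most $M$ colors,
\[
\Phi(\cJ(2R))\le\Big(1-\frac1{8M^2}\Big)R+2\mu.
\]
\end{lemma}

\begin{proof}
The maps $(a,b)\mapsto(\lambda a,b/\lambda)$ preserve $\Phi$ and $\gap$, so it is
enough to treat $\lambda=1$. Write $h^\pm(a,b)=a\pm b$, $\tau=1/(2M)$ and
$\omega=\sqrt{1-\tau^2}\le1-1/(8M^2)$. We look for a point of $\cJ(2R)$ with
$h^+\le\omega R+2\mu$.

The hypothesis, used with $\lambda^{\pm2}=(1+\tau)/(1-\tau)$, gives
$P_i,Q_i\in\cI_i$ with
\[
h^+(P_i)+\tau h^-(P_i)\le\omega E_i,\qquad h^+(Q_i)-\tau h^-(Q_i)\le\omega E_i.
\]
Both points lie in $[0,2E_i]^2$. Let $X=\sum_iP_i$ and $X'=\sum_iQ_i$. If
$h^-(X)\ge0$ then $X$ is the desired point, and if $h^-(X')\le0$ then $X'$ is.
Otherwise $\ell=h^-(X')-h^-(X)$ is positive, and $h^+\le\omega R+\tau\ell$ at both
$X$ and $X'$.

Pass from $X$ to $X'$ by replacing $P_i$ with $Q_i$ one index at a time, in
increasing order of $h^+(Q_i)-h^+(P_i)$. The values of $h^+$ along this chain form
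a convex sequence, so they never exceed $\omega R+\tau\ell$. Each step changes
$h^-$ by at most $4\mu$. Hence the intervals $[h^-(P),h^-(P)+4\mu]$, with $P$ on
the chain, cover an interval of length $\ell$. Some color must then contain two
chain points $P,Q$ with $h^-(Q)-h^-(P)\ge\ell/M-4\mu$. Both lie in $[0,2R]^2$, so
$\gap(P,Q)\le2R$. Taking the first coordinate from $P$ and the second from $Q$,
\[
h^+(P\wedge Q)\le\frac{h^+(P)+h^+(Q)}2-\frac{h^-(Q)-h^-(P)}2
\le\omega R+\tau\ell-\frac{\ell}{2M}+2\mu=\omega R+2\mu.\qedhere
\]
\end{proof}

Now fix an $L$-wave system and a number $z\ge2$. A \emph{region} is a set
$A\subseteq B_t$. A node of $A$ is a \emph{boundary node} if it is the root or has
a neighbor in $B_t\setminus A$. The other nodes of $A$ are \emph{interior}. An
\emph{incoming word} assigns a symbol to each node of $B_t\setminus A$ adjacent to
$A$, and a \emph{history} $\xi=(\xi^1,\dots,\xi^j)$ is an arbitrary sequence of
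incoming words. An input in $\{0,1\}^{U'\cap A}$ and a history determine all
symbols in $A$ in waves $1,\dots,j$. Note that $\sigma_u^j$ depends on $\xi^j$
only through its entries at descendants of $u$.

\begin{definition}\label{def:budget}
A \emph{position} of $A$ at time $j$ is a pair $(\cC,\xi)$, where $\xi$ is a
history of length $j$ and $\cC$ is a nonempty set of inputs that, under $\xi$, all
produce the same symbols at the boundary nodes in waves $1,\dots,j$. A \emph{move}
from it is a set $\cC'\subseteq\cC$ such that $(\cC',(\xi,\xi^{j+1}))$ is a
position for every $\xi^{j+1}$. The \emph{price} of the move is
$\kappa(\cC')-\kappa(\cC)\in[0,\infty)^2$.

All positions at time $L$ are \emph{$E$-safe}. A move is $E$-safe if the resulting
position is $E$-safe for every $\xi^{j+1}$. A position at time $j<L$ is $E$-safe
if the set $\cI$ of prices of its $E$-safe moves is nonempty and
$\Phi(\cI)\le Ez^j$. The region \emph{has budget} $E$ if the position at time $0$
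consisting of all inputs is $E$-safe.
\end{definition}

A region with budget $E$ also has every larger budget. A position with $|\cC|=1$
is $0$-safe, since $\cC$ itself is always a move. So a region without input bits
has budget $0$. A region with one input bit has budget $1$, using the moves
$\{0\}$ and $\{1\}$.

\begin{definition}
A set $A^\circ\subseteq A$ is \emph{shielded in $A$ by} $W\subseteq A$ if
(i) all descendants in $B_t$ of nodes of $W$ lie in $A$, and
(ii) every ascending path that starts in $A^\circ$ and avoids $W$ consists of
interior nodes of $A$.
\end{definition}

\begin{lemma}\label{lem:merge}
Let $A$ be a disjoint union of regions $A_i$, called pieces, with budgets $E_i$.
\begin{enumerate}
\item[(a)] The region $A$ has budget $\sum_iE_i$.
\item[(b)] Suppose that $A^\circ=\bigcup_{i\in I}A_i$ is shielded in $A$ by $W$,
that $m^{|W|}\le M$, and that $z\ge32M^2$. Then $A$ has budget
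\[
E=\sum_iE_i-\frac1{16M^2}\sum_{i\in I}E_i+2\max_{i\in I}E_i.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (b). Part (a) is the same argument with $I=W=\emptyset$, where no
condition on $z$ is needed. Put $R=\sum_{i\in I}E_i$, $R'=\sum_{i\notin I}E_i$ and
$\mu=\max_{i\in I}E_i$, with $\mu=0$ if $I$ is empty.

Let $\xi$ be a history for $A$ of length $j$. Call a product $\cP=\prod_i\cP_i$ of
input sets \emph{good for $\xi$} if, for each $i$, all inputs in $\cP$ feed the
same history $\xi_i$ to $A_i$ when $A$ is run under $\xi$, and $(\cP_i,\xi_i)$ is
an $E_i$-safe position of $A_i$. At time $0$ the set of all inputs is good, so the
lemma follows from the next claim.

\medskip\noindent\textbf{Claim:} A position $(\cP\cup\cQ,\xi)$ of $A$ at time $j$
is $E$-safe if $\cP$ and $\cQ$ are good for $\xi$ and
$\gap(\kappa(\cP),\kappa(\cQ))\le2Rz^{j-1}$.

\medskip\noindent Proof of Claim: We use backward induction on $j$, the case $j=L$
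being trivial. Let $j<L$. Let $\cI_i$ be the set of prices of $E_i$-safe moves
from $(\cP_i,\xi_i)$, so that $\Phi(\cI_i)\le E_iz^j$. Fix one such move for each
price, and one representative input in each of these moves.

\emph{Step 1: a product $\cP'=\prod_i\cP'_i$ of these moves is a move of $A$, and
it is good for $(\xi,\xi^{j+1})$ for every $\xi^{j+1}$.}
Fix $\xi^{j+1}$ and run $A$ on two inputs from $\cP'$. We show that in wave $j+1$
the runs agree at every boundary node $u$ of every piece $A_i$, proceeding in
decreasing order of $|u|$. Each entry of the incoming word of $A_i$ comes from
$\xi^{j+1}$ or from a boundary node of another piece. So the two incoming words
agree at levels greater than $|u|$, and these are the only entries on which
$\sigma_u^{j+1}$ depends. Since $\cP'_i$ is a move, the two runs agree at $u$.
Every boundary node of $A$ is a boundary node of its piece, and both assertions
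follow.

\emph{Step 2: coloring.}
Fix the moves of the pieces outside $I$. Color each tuple in
$\prod_{i\in I}\cI_i$ by the symbols on $W$ in wave $j+1$, when $A$ is run on the
representative inputs. By (i), these symbols do not depend on $\xi^{j+1}$. There
are at most $M$ colors. We show that if $\cP'$ and $\cP''$ have the same color,
then $\cP'\cup\cP''$ is a move.

Compare the runs on the two representatives, under any $\xi^{j+1}$. As $\cP$ is
good, each piece outside $I$ has the same input and the same history up to wave
$j$ in both runs. Let $V^\circ$ be the set of nodes on ascending paths that start
in $A^\circ$ and avoid $W$. We check that in wave $j+1$ the runs agree at every
$u\in A\setminus V^\circ$, in decreasing order of $|u|$. For $u\in W$ this is the
equality of colors. Otherwise $u\notin A^\circ$, so $u$ has the same input bit and
has heard the same symbols in waves $1,\dots,j$. No child of $u$ is in $V^\circ$,
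since $u$ would then be in $V^\circ$. So its children also agree in wave $j+1$,
and hence so does $u$. By (ii), $V^\circ$ contains no boundary node of $A$.
Together with Step 1, this shows that $\cP'\cup\cP''$ is a move. By the induction
hypothesis, the move is $E$-safe if $\gap(\kappa(\cP'),\kappa(\cP''))\le2Rz^j$.

\emph{Step 3: prices.}
Let $\cY=\sum_{i\notin I}\cI_i$. For each $Y\in\cY$, fix moves outside $I$ with
total price $Y$, and let $\cJ_Y$ be the set $\cJ(2Rz^j)$ for the resulting
coloring. Put $\cK_\cP=\bigcup_Y(Y+\cJ_Y)$. By Step 2, every point of
$\kappa(\cP)+\cK_\cP$ is the corner of an $E$-safe move. By Lemma~\ref{lem:pigeon}
and \eqref{eq:sub},
\begin{equation}\label{eq:first}
\Phi(\cK_\cP)\le z^j\Big[R'+\Big(1-\frac1{8M^2}\Big)R+2\mu\Big].
\end{equation}
The same construction applies to $\cQ$. Let $P=\kappa(\cP)-\kappa(\cP\cup\cQ)$ and
$Q=\kappa(\cQ)-\kappa(\cP\cup\cQ)$. Either one of these points is the origin, or
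they have the form $(0,b)$ and $(a,0)$. In both cases
\begin{equation}\label{eq:second}
\Phi\big((P+\cK_\cP)\cup(Q+\cK_\cQ)\big)
\le\gap(P,Q)+\max\{\Phi(\cK_\cP),\Phi(\cK_\cQ)\}.
\end{equation}
The set on the left consists of prices of $E$-safe moves. Since
$\gap(P,Q)\le2Rz^{j-1}\le Rz^j/(16M^2)$, the right side is at most $Ez^j$. The
claim follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

Let $N=\Delta^{6\delta+1}$, which bounds the size of any ball of radius $6\delta$.
For an integer $T\ge\max(1,2\delta)$, set
\[
M=m^N,\quad c=\frac1{16M^2},\quad z=32M^2,\quad K=\Delta^{T+1},\quad
\eps=\frac{c}{N\log K},\quad \eta=N\eps.
\]
Since $1/\eps$ is linear in $T$, we can fix $T$ so large that
\begin{equation}\label{eq:T}
\log(e^3/\eps)\le\alpha T/2.
\end{equation}

We coarsen a partition of $B_t$ in stages $r=t,t-T,t-2T,\dots$. At stage $r$, the
nodes of $B_{r-1}$ are singletons. The other nodes form regions $A_v$, indexed by
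some of the nodes $v\in S_r$, such that
\begin{equation}\label{eq:inv}
\text{every ancestor in $S_r$ of a node of $A_v$ is within distance $4\delta$ of $v$.}
\end{equation}
Each region carries a budget, and $\Pi$ denotes the sum of the $(1+\eps)$-th powers
of these budgets. At stage $t$ all regions are singletons, and $\Pi\le n$.

\emph{Geometry of a stage.} Let $r'=r-T\ge0$. The pieces to be merged are the
regions $A_v$ and the singletons $\{v\}$ with $r'\le|v|<r$. In either case, choose
an ancestor of $v$ in $S_{r'}$ and call it the \emph{anchor} of the piece. At most
$K$ pieces share an anchor. Moreover,
\begin{equation}\label{eq:anchor}
\text{every ancestor in $S_{r'}$ of a node of a piece is within distance $\delta$ of its anchor.}
\end{equation}
For singletons this is Definition~\ref{def:hyp} with $u=u'$. For $A_v$, the
ancestor is reached through some $v'\in S_r$ with $d(v,v')\le4\delta\le2T$, and we
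apply Definition~\ref{def:hyp} to $v,v'$.

Let $Z\subseteq S_{r'}$ be a set of nodes at pairwise distances greater than
$6\delta$, to be chosen below. If the anchor of a piece is within $3\delta$ of some
$w\in Z$, assign the piece to $w$. Otherwise assign it to its anchor. The new
region $A_w$ is the union of the pieces assigned to $w$. By \eqref{eq:anchor},
property \eqref{eq:inv} holds at stage $r'$.

\medskip\noindent\textbf{Claim:} For $w\in Z$, any union $A^\circ$ of pieces
anchored at $w$ is shielded in $A_w$ by $W=\{v\in S_{r'}:d(v,w)\le\delta\}$.

\medskip\noindent Proof of Claim: By \eqref{eq:anchor}, a descendant of $W$ lies in
a piece anchored within $2\delta$ of $w$. This gives (i). All ancestors of
$A^\circ$ in $S_{r'}$ belong to $W$. So a node $u$ on an ascending path from
$A^\circ$ that avoids $W$ has $|u|>r'$ and is a descendant of $W$. Let
$u'\in B_t$ be a neighbor of $u$. Then $(|u|+|u'|-1)/2\ge r'$, so the ancestors of
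$u'$ in $S_{r'}$ are within $2\delta$ of $w$. The piece containing $u'$ is thus
anchored within $3\delta$ of $w$, and $u'\in A_w$. This gives (ii).

\medskip
\emph{Budgets after a stage.} For $w\in S_{r'}$, let $F_w$ be the total budget of
the pieces anchored at $w$. Call such a piece \emph{light} if its budget is at most
$\eta F_w$. Let $\ell_wF_w$ be the total budget of the light pieces, with
$\ell_w=0$ if $F_w=0$, and put
\[
g_w=\max(c\ell_w-2\eta,\,0).
\]
A new region $A_w$ with $w\notin Z$ has budget $F_w$, by
Lemma~\ref{lem:merge}(a). For $w\in Z$ we apply Lemma~\ref{lem:merge}(b) to the
light pieces anchored at $w$, or part (a) if $g_w=0$. This gives $A_w$ the budget
\[
(1-g_w)F_w+\sum_{w'\in S_{r'}:\ 0<d(w,w')\le3\delta}F_{w'},
\]
a sum of at most $N$ terms. By convexity, the new regions contribute to $\Pi$ at
most
\[
N^\eps\Big[\sum_{w\in S_{r'}}F_w^{1+\eps}-\sum_{w\in Z}g_wF_w^{1+\eps}\Big].
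\]
A greedy coloring splits $S_{r'}$ into $N$ admissible sets $Z$. Choosing the best
one, the contribution is at most
\begin{equation}\label{eq:contrib}
N^\eps\sum_{w\in S_{r'}}e^{-g_w/N}F_w^{1+\eps}.
\end{equation}

Fix $w$ with $F_w>0$. Let $E_i$ be the budgets of the pieces anchored at $w$, and
let $H$ be the entropy of the probability vector $(E_i/F_w)$. Jensen's inequality
gives $F_w^{1+\eps}\le e^{\eps H}\sum_iE_i^{1+\eps}$. The light pieces contribute
at most $\ell_w\log(K/\ell_w)\le\ell_w\log K+1$ to $H$, and the others at most
$\log(1/\eta)$. Also $\eps\ell_w\log K=c\ell_w/N\le g_w/N+2\eps$. Hence
\[
N^\eps e^{-g_w/N}e^{\eps H}\le(e^3N/\eta)^\eps=(e^3/\eps)^\eps.
\]
By \eqref{eq:contrib} and \eqref{eq:T}, one stage multiplies $\Pi$ by at most
$e^{\eps\alpha T/2}$.

\emph{Conclusion.} After $\lfloor t/T\rfloor$ stages, at most $K$ regions remain and
$\Pi\le ne^{\eps\alpha t/2}\le n^{1+\eps/2}$. By Lemma~\ref{lem:merge}(a), the
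region $B_t$ has a budget $E$ with
$E^{1+\eps}\le K^\eps\Pi\le2n^{1+\eps/2}$. Thus $E\le2n^{1-\eps/4}$.

This region has no incoming symbols, and its only boundary node is the root. Start
from the set of all inputs, whose corner is $(0,0)$. At each time $j<L$, take
$\lambda=1$ in the definition of $\Phi$ and make an $E$-safe move whose price has
coordinate sum at most $Ez^j$. We end with a set on which the output is constant
and whose corner $(a,b)$ satisfies $a+b\le Ez^L$. \qed

\section{The speed of aggregation}\label{sec:speed}

We now give protocols that work on every network. We then show that on regular
trees their dependence on $m$ is nearly optimal.

\subsection{A scheme for arbitrary networks}

\begin{lemma}\label{lem:sum}
Let $1\le r\le t$, and let each of the $n$ nodes of $U\subseteq B_r$ hold a number
$y_i\in[0,1]$. There is a deterministic $t$-round protocol after which the root
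knows $\sum_iy_i$ up to an error
\[
n\,\prob\{\Bin(t,1-1/m)<r\}.
\]
If $t\ge r+2\log_2n$, there is also a protocol with error at most $1$.
\end{lemma}

\begin{proof}
Fix a breadth-first spanning tree of $B_r$. For $u\ne o$, let $n_u$ be the number
of nodes of $U$ in the subtree of $u$, let $Y_u$ be the sum of their numbers, and
let $h_u=r+1-|u|$. The function $w_\tau(h)=\prob\{\Bin(\tau,1-1/m)<h\}$ is
nondecreasing in $h$. It satisfies $w_0(h)=1$ for $h\ge1$, $w_\tau(0)=0$, and
\begin{equation}\label{eq:rec}
w_\tau(h)=\Big(1-\frac1m\Big)w_{\tau-1}(h-1)+\frac1m\,w_{\tau-1}(h).
\end{equation}
We arrange that the first $\tau$ symbols of $u$ specify an interval of length
$n_uw_\tau(h_u)$ containing $Y_u$. For $\tau=0$ the interval is $[0,n_u]$.

Before round $\tau$, let $[a,a+\ell']$ be the current interval of $u$. From its own
number and the intervals of its children in the tree, $u$ can confine $Y_u$ to a
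subinterval of $[a,a+\ell']$ of length at most
$\ell=n_uw_{\tau-1}(h_u-1)\le\ell'$. Put $g=(\ell'-\ell)/m$. This subinterval lies
in one of the intervals
\[
[\,a+ig,\ a+(i+1)g+\ell\,],\qquad i=0,\dots,m-1,
\]
and $u$ broadcasts the index $i$. By \eqref{eq:rec}, the new length $\ell+g$ equals
$n_uw_\tau(h_u)$. After round $t$ the root adds its own number to the intervals of
its children, which have $h_u=r$.

The second assertion is standard pipelined addition, see e.g.\
\cite[Lemma~5.1]{GGR}. Replace $y_i$ by the integer $\lfloor ny_i\rfloor$. Node $u$
sends the $j$-th least significant bit of its subtree sum in round $r-|u|+j$,
having already received the first $j$ bits from its children. All sums have at most
$2\log_2n+1$ bits.
\end{proof}

Let $C_*=-\log\min_{0\le\lambda\le1}\sum_xp_0(x)^{1-\lambda}p_1(x)^\lambda>0$ be
the Chernoff information, which is the optimal centralized exponent.

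\begin{theorem}\label{thm:scheme}
Let $G$ be any network, let $U\subseteq B_r$, and let $t,n\to\infty$. Suppose that
either $r\le vt$ for a fixed $v<1-1/m$, or $r+2\log_2n\le t$. Then there are
$t$-round protocols with
\[
\pe\le\exp\{-(C_*-o(1))\,n\}.
\]
Hence $v_m(G)\ge1-1/m$, and $v_m(G)=1$ if $G$ is infinite with growth rate $0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sum} to the log-likelihood ratios
$\log(p_1(x_i)/p_0(x_i))$, rescaled to $[0,1]$. The root learns their sum $\Lambda$
up to a deterministic error $o(n)$, and decides by the sign of its estimate. An
error requires $\Lambda\ge-o(n)$ if $s=0$, and $\Lambda\le o(n)$ if $s=1$. By
Markov's inequality for $e^{\lambda\Lambda}$ and $e^{-(1-\lambda)\Lambda}$, both
events have conditional probability at most $e^{-C_*n+o(n)}$.
\end{proof}

On $\mathbb Z^d$ and on the regular Euclidean tessellations we have
$|B_{t-O(\log t)}|=(1-o(1))|B_t|$. Ignoring the outermost signals therefore gives
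the exponent $C_*$ for $U=B_t$, already with $m=2$.

\begin{remark}
With $t=r$ and $m\gg r$, the first protocol of Lemma~\ref{lem:sum} has error $o(n)$,
and only one symbol of each node matters. So $O(\log r)$ bits per node are enough
for exponential decay if they can be sent at once. By Corollary~\ref{cor:main}, a
fixed alphabet needs $\Omega(r)$ additional rounds on a tree. The lower bound is
therefore not explained by the number of bits that must cross each edge.
\end{remark}

\subsection{Regular trees with large alphabets}

\begin{theorem}\label{thm:tree}
There is an absolute constant $c_0>0$ with the following property. Let $G$ be the
$k$-ary tree, let $k,m\ge2$, and put
\[
\theta=\frac{c_0}{m\,\log m\,(1+\log_km)}\,.
\]
If $U=B_r$ with $r$ large and $r\le t\le(1+\theta)r$, then every $t$-round protocol
has $\pe\ge\exp\{-ne^{-\theta r/2}\}$. Consequently
$\theta/2\le1-v_m(G)\le1/m$.
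\end{theorem}

For $r=t$ the bound is of the form $\exp\{-O(n^\rho)\}$ with
$1-\rho=\theta/(2\log k)$. The one-shot scheme of \cite{KM} achieves
$1-\rho=O(1/(m\log k))$ for sufficiently accurate signals. Interaction and memory
can thus reduce $1-\rho$ below this order by at most a factor $O(\log^2m)$.

Lemma~\ref{lem:pigeon} gains only a fraction of order $1/M^2$. On a tree all pieces
can be shielded at once, and this lets us use a different potential that gains
order $1/M$. Define
\[
f_\cI(x)=\min\{b:(a,b)\in\cI,\ a\le x\},\qquad
\Psi(\cI)^2=\sup_{x>0}\int_x^{2x}f_\cI,
\]
with $\min\emptyset=\infty$. Enlarging $\cI$ does not increase $\Psi$. Since $f_\cI$
is nonincreasing, for $E>0$ we have
\begin{equation}\label{eq:cheap}
\Psi(\cI)\le E\quad\Longrightarrow\quad
\cI\text{ contains a point of }[0,2E]\times[0,E].
\end{equation}

\begin{lemma}\label{lem:psi}
The potential $\Psi$ has the following properties.
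\begin{enumerate}
\item[(a)] $\Psi(\cI+\cI')\le\Psi(\cI)+\Psi(\cI')$.
\item[(b)] $\Psi\big(((0,b)+\cI)\cup((a,0)+\cI')\big)
\le\sqrt{ab}+\max\{\Psi(\cI),\Psi(\cI')\}$.
\item[(c)] Let $\Psi(\cI_i)\le E_i$ and $R=\sum_iE_i$, where $0<E_i\le R/(126M)$.
Then $\Psi(\cJ(3R))\le(1-\frac1{36M})R$ for every coloring with at most $M$ colors.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Use $\Psi$ in place of $\Phi$ in Definition~\ref{def:budget}, with $z=216m$. A
region with at most one input bit still has budget $1$. Steps 1 and 2 in the proof
of Lemma~\ref{lem:merge} do not involve the potential, and Lemma~\ref{lem:psi}(b)
replaces \eqref{eq:second}. We need a replacement for \eqref{eq:first} in only two
cases.

If $I=\emptyset$, then $\cK_\cP=\sum_i\cI_i$. By Lemma~\ref{lem:psi}(a), budgets
still add. If $I$ contains all pieces, then $\cY$ is the origin alone, and
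Lemma~\ref{lem:psi}(c) bounds $\Psi(\cK_\cP)$. We use it with $|W|=1$ and $M=m$,
and with $3R$ in place of $2R$ in the Claim. Provided $0<E_i\le R/(126m)$ for all
$i$, the union then has budget
\begin{equation}\label{eq:treegain}
\Big(1-\frac1{36m}\Big)R+\frac{3R}z=\Big(1-\frac1{72m}\Big)R.
\end{equation}

Let $T=\lceil\log_k(126m)\rceil$ and $\nu=(1-\frac1{72m})k^T\ge2$. Consider any
wave system on $B_t$ with inputs in $B_r$. The subtree of a node at level $r$ has
budget $E^{(0)}=1$. The subtree of a node $w$ at level $r-(l+1)T$ is a union of
$k^T$ subtrees rooted at level $r-lT$ and fewer than $k^T$ singletons, to which we
give budget $1$. It is shielded in itself by $\{w\}$. By \eqref{eq:treegain}, it
has budget $E^{(l+1)}=\nu(E^{(l)}+1)$. Induction gives $E^{(l)}+2\le3\nu^l$. Adding
budgets near the root, $B_t$ has a budget
\[
E=O\big(ne^{-r/(72mT)}\big),
\]
where the implicit constants may depend on $k$ and $m$. By \eqref{eq:cheap}, some
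set of inputs with constant output has a corner with coordinate sum at most
$3Ez^L$.

Now repeat the proof of Theorem~\ref{thm:main} with
$L=t-\lfloor(1-\theta)r\rfloor\le2\theta r+1$. It gives \eqref{eq:main} with
$D=3Ez^L+|B_{(1-\theta)r}|$. If $c_0$ is small enough, then
$\theta\le1/(288\,mT\log z)$, and so
\[
D=O\big(ne^{-r/(144mT)}+nk^{-\theta r}\big)=O\big(n2^{-\theta r}\big).
\]
As $\log n=O(r)$ and $\log2>1/2$, the bound on $\pe$ follows. It implies
$v_m\le1/(1+\theta)\le1-\theta/2$. The other bound on $v_m$ is
Theorem~\ref{thm:scheme}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
(a) For $0<\lambda<1$ we have
$f_{\cI+\cI'}(x)\le f_\cI(\lambda x)+f_{\cI'}((1-\lambda)x)$. Hence
$\Psi(\cI+\cI')^2\le\Psi(\cI)^2/\lambda+\Psi(\cI')^2/(1-\lambda)$. Optimize over
$\lambda$.

(b) The case $ab=0$ is immediate. Let $g=\sqrt{ab}>0$, and let $E>0$ bound both
$\Psi(\cI)$ and $\Psi(\cI')$. If $x\le a(E+g)/g$, the first set shows that the
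integral over $[x,2x]$ is at most $bx+E^2\le(E+g)^2$. Otherwise we use the second
set. For $y\ge x$ we have $f_{\cI'}(y-a)\le f_{\cI'}(Ey/(E+g))$, so the integral is
at most $E(E+g)$.

(c) By rescaling the two axes, we may assume $R=1$ and consider only the integral
over $[1,2]$. Put $\mu=\max_iE_i\le1/(126M)$. Let $f$ be the convex nonincreasing
function whose epigraph is $\operatorname{conv}(\sum_i\cI_i)+[0,\infty)^2$. By (a),
$\int_x^{2x}f\le1$ for all $x>0$. In particular $f(x)\le2/x$.

The graph of $f$ is obtained by arranging the edges of the corresponding graphs for
the $\cI_i$ in order of slope. So each of its points is a sum of nonnegative
vectors, one for each $i$, all but at most one of which belong to the respective
$\cI_i$. (This is a case of the Shapley--Folkman lemma.) Replace the exceptional
vector by a point given by \eqref{eq:cheap}. We obtain, for each $x>0$, a tuple
whose sum satisfies
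\[
X(x)\le(x+2\mu,\ f(x)+\mu)\quad\text{coordinatewise}.
\]

Let $x_0=1-2\mu$ and $x_*=2-2\mu$, and give each $x\in[x_0,x_*]$ the color of its
tuple. All the corresponding sums lie in $[0,2]\times[0,3]$, so their gaps are less
than $3$. The suprema of the color classes divide $[x_0,x_*]$ into at most $M$
intervals $[x_{l-1},x_l]$. If $x\in(x_{l-1},x_l]$, the class of $x$ has supremum at
least $x_l$. Using $X(x)\wedge X(x')$, with $x'$ in this class tending to the
supremum, we get $f_{\cJ(3)}(x+2\mu)\le f(x_l)+\mu$. Therefore
\begin{equation}\label{eq:teeth}
\int_1^2f_{\cJ(3)}\le\mu+F-\sum_l\Gamma_l,\qquad
F=\int_{x_0}^{x_*}f,\qquad \Gamma_l=\int_{x_{l-1}}^{x_l}\big(f-f(x_l)\big).
\end{equation}

Write $a_l=x_l-x_{l-1}$ and $b_l=f(x_{l-1})-f(x_l)$. Let $l<l'$, and let $-\lambda$
be a subgradient of $f$ at $x_l$. If $\lambda>0$, convexity gives
$\Gamma_l\ge\lambda a_l^2/2$ and $\Gamma_{l'}\ge b_{l'}^2/(2\lambda)$. If
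$\lambda=0$, then $b_{l'}=0$. In both cases
$a_lb_{l'}\le2\sqrt{\Gamma_l\Gamma_{l'}}$. Hence
\[
\Gamma:=F-f(x_*)=\sum_l\Gamma_l+\sum_{l<l'}a_lb_{l'}
\le\Big(\sum_l\sqrt{\Gamma_l}\Big)^2\le M\sum_l\Gamma_l.
\]

Finally, let $-\lambda$ be a subgradient at $x_*$, so that $\Gamma\ge\lambda/2$. We
have $1\ge\int_{x_*}^{2x_*}f\ge x_*f(x_*)-\lambda x_*^2/2$, which gives
$f(x_*)\le2/3+\lambda\le2/3+2\Gamma$. Thus $\Gamma\ge(F-2/3)/3$. Also
$F\le\int_{x_0}^1f+1\le1+6\mu$. Substituting in \eqref{eq:teeth},
\[
\int_1^2f_{\cJ(3)}\le\mu+F-\frac{F-2/3}{3M}\le1+7\mu-\frac1{9M}\le1-\frac1{18M}.
\]
Taking square roots gives (c).
\end{proof}

\subsection{Discussion of the assumptions}

\subsubsection*{Geometry}
Theorem~\ref{thm:main} is false for general networks of bounded degree. Majority
has formulas of logarithmic depth \cite{V}. Feed such a formula through binary
trees that copy the inputs, and insert identity gates so that all paths from an
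input to the output have the same length $t$. The result is a network of bounded
degree with $n\ge e^{\alpha t}$ inputs in $S_t$. On it, a one-shot binary protocol
computes the majority, and so has exponentially small error for symmetric binary
signals.

\subsubsection*{Size of the horizon}
The condition $n\ge e^{\alpha t}$ cannot be dropped for general protocols. On a
half-line, take $U=B_t\setminus B_{(1-\beta)t}$. After discarding the last
$O(\log t)$ signals, Theorem~\ref{thm:scheme} gives exponential decay.

\subsubsection*{Signals}
The lower bounds do not need independence. They hold for any joint laws of full
support under which each signal takes each value with conditional probability at
least $q$, given the state and the other signals. Indeed, the proof of
Theorem~\ref{thm:main} shows that every deterministic protocol has a decision which
can be forced, from any signal vector, by altering at most $D$ signals.

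\end{document}
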